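\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\name}{\textsc{AugFL}}
\newcommand{\etal}{\textit{et al}.}
\newcommand{\I}{\mathcal{I}}
\allowdisplaybreaks

\begin{document}

\title{\name{} Revisited: A Short Convergence Proof Without the Augmented Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning can draw on a private pretrained model through \name{}, an
inexact ADMM due to Yue \etal{} Its main guarantee is that limit points are
stationary and that an $\epsilon$-stationary point is found in
$\mathcal{O}(1/\epsilon^2)$ communication rounds. However, the known proof
follows the augmented Lagrangian through five lemmas and a case analysis. In
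this paper, we give a short, self-contained proof. First, we eliminate all
client variables, which leaves an optimistic gradient recursion for the server
model. Then, we sum one descent inequality for the objective. This gives both
guarantees at once, under weaker assumptions. Further, we show that the
published statement needs two corrections. Limit points need not exist,
although they do for coercive objectives, and the printed smoothness constant
suffices if and only if the inner learning rate is at most $35/12$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL)~\cite{mcmahan} trains a model on data
that remain with the clients. When those data are scarce, a pretrained model
held by the server can help. Yue \etal~\cite{augfl} model this situation as
regularized meta-learning and solve it with \name{}, a linearized Alternating
Direction Method of Multipliers (ADMM) that replaces Hessian--vector products
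by finite differences. Their main result~\cite[Theorem~1]{augfl} asserts, for
non-convex losses, that (i) the server iterates have a limit point and every
limit point is stationary, and (ii) an $\epsilon$-stationary point is reached
within $\mathcal{O}(1/\epsilon^2)$ rounds.

To our knowledge, the only proof is that of~\cite{augfl} and its conference
version~\cite{mobihoc}. It bounds the dual increments, estimates the change of
the augmented Lagrangian block by block, and bounds the Lagrangian from below.
It then splits into cases, because the Lagrangian may increase, and finally
converts gradients of the Lagrangian into gradients of the objective. Yet the
theorem mentions only the objective and the server model. This raises a
question: \textit{can the proof be carried out with these two objects alone?}

It can, because the local models and dual variables cancel from the iteration
exactly. Our contributions are as follows:
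\begin{itemize}
\item We show, from one calculus lemma and one telescoping sum, that the
gradients along the server iterates are square-summable. Stationarity of limit
points and the complexity bound follow immediately.
\item We weaken the assumptions. Three inequalities per client become one
inequality on the sum of the penalties, and the finite-difference parameters
need only be square-summable.
\item We identify the parts of the printed theorem that are false, and which we
therefore do not prove as printed. A limit point need not exist, so we prove
existence for coercive objectives. Also, the printed smoothness constant is
insufficient for learning rates above $35/12$; with the corrected constant, our
proof covers every learning rate. We give counterexamples for both points and
prove the rest of the theorem with no added hypothesis.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:method}
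recalls the problem and the algorithm. Section~\ref{sec:analysis} contains the
proof and the counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

\textbf{Federated meta-learning.} Finn \etal~\cite{finn} introduce
Model-Agnostic Meta-Learning (MAML). Fallah \etal~\cite{fallah1,fallah2} analyze
its non-convex, Hessian-free and federated versions. The two estimates in our
Lemma~\ref{lem:calc} go back to their work and are also used in~\cite{augfl}.
We include their proofs.

\textbf{ADMM.} Hong \etal~\cite{hong} analyze non-convex consensus ADMM through
the decrease of the augmented Lagrangian. Zhou and Li~\cite{zhou} handle inexact
local solves by adding error terms to the Lagrangian, and assume coercivity to
obtain bounded iterates. Li \etal~\cite{li} study an inertial variant for FL.
The fact that a dual variable equals a negative local gradient appears
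in~\cite{hong} and, for \name{}, in~\cite{augfl}. There it serves to estimate
the Lagrangian, whereas we substitute it into the server update.

\textbf{Optimistic gradient methods.} The recursion that results is an inexact
form of the method of Popov~\cite{popov}, also called the optimistic gradient
method, with an extra gradient term. Malitsky and Tam~\cite{malitsky} study such
iterations for monotone operators as forward-reflected-backward splitting, and
Csetnek \etal~\cite{csetnek} derive a related one from Douglas--Rachford
splitting. Closest to our argument, Wang and Wang~\cite{wang1,wang2} treat
non-convex minimization by adding a multiple of the squared step to the
objective, a device also used for inertial methods~\cite{ochs}. Our telescoping
sum is this same device. Their iteration uses exact gradients and a proximal
step, so it differs from \name{}. Bertsekas and Tsitsiklis~\cite{bertsekas}
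prove gradient convergence under errors, with diminishing stepsizes and without
assuming bounded iterates. What we add is the reduction of \name{} to this
elementary setting. No result of these papers is invoked below.

\section{Regularized Federated Meta-Learning}
\label{sec:method}

This section recalls the setting of~\cite{augfl}.

\subsection{Problem Formulation}

Let $\I$ be a finite set of clients. Client $i$ has a weight $w_i>0$ and
empirical losses $f_i,f_i^q:\mathbb{R}^n\to\mathbb{R}$ on its support and query
sets. The server has a regularizer $R(\theta)\doteq R_h(\theta,\theta_p)$, where
$\theta_p$ is the fixed pretrained model. Given a learning rate $\alpha>0$, put
\begin{align*}
\phi_i(\theta)\doteq\theta-\alpha\nabla f_i(\theta),\qquad
F_i(\theta)\doteq f_i^q(\phi_i(\theta)).
\end{align*}
For a fixed $\lambda\ge0$, the problem is to minimize
\begin{align}
F(\theta)\doteq\sum\nolimits_{i\in\I}w_iF_i(\theta)+\lambda R(\theta).
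\end{align}

\subsection{\name: The Inexact-ADMM Iteration}

Fix penalties $\rho_i>0$ and finite-difference parameters $\delta_{i,t}>0$, and
write $\rho\doteq\sum_{i\in\I}\rho_i$. The initial values $\theta^0$ and
$y_i^{-1}$ are arbitrary. Each round $t\ge0$ has two steps.

\textbf{1) Local update.} Client $i$ computes
$r_i^t\doteq\nabla f_i^q(\phi_i(\theta^t))$ and estimates $\nabla F_i(\theta^t)$
by
\begin{align*}
v_i^t\doteq r_i^t-\alpha\,
\frac{\nabla f_i(\theta^t+\delta_{i,t}r_i^t)-\nabla f_i(\theta^t-\delta_{i,t}r_i^t)}
{2\delta_{i,t}}.
\end{align*}
It then sets its local model and dual variable to
\begin{align}
\theta_i^t&=\theta^t-(y_i^{t-1}+w_iv_i^t)/\rho_i,\label{eq:local}\\
y_i^t&=y_i^{t-1}+\rho_i(\theta_i^t-\theta^t).\label{eq:dual}
\end{align}

\textbf{2) Global aggregation.} The server computes
\begin{align}
\theta^{t+1}=\frac1\rho\Big(\sum\nolimits_{i\in\I}(y_i^t+\rho_i\theta_i^t)
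-\lambda\nabla R(\theta^t)\Big).\label{eq:server}
\end{align}

\section{Performance Analysis}
\label{sec:analysis}

We first prove the convergence theorem, and then show that the two corrections
to its original statement are necessary.

\subsection{Convergence Properties}

\begin{definition}[$\epsilon$-FOSP]
A point $\theta$ with $\|\nabla F(\theta)\|\le\epsilon$ is an
$\epsilon$-first-order stationary point ($\epsilon$-FOSP).
\end{definition}

\begin{assumption}[Lower bound]
\label{as:lower}
$F_*\doteq\inf_\theta F(\theta)>-\infty$.
\end{assumption}

\begin{assumption}[Smoothness]
\label{as:smooth}
The map $\nabla R$ is $\mu_r$-Lipschitz. For each $i\in\I$, the maps
$\nabla f_i$ and $\nabla f_i^q$ are $\mu_i$-Lipschitz, $\nabla^2f_i$ is
$\zeta_i$-Lipschitz, and $\|\nabla f_i^q\|\le\beta_i$ everywhere.
\end{assumption}

Both are contained in~\cite[Assumptions~1--3]{augfl}, where the conditions on
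the loss are stated for an arbitrary local dataset and applied to both the
support and query sets. We do not need the variance bounds
of~\cite[Assumption~4]{augfl}. The meta-learning structure enters only through
the following lemma.

\begin{lemma}
\label{lem:calc}
Under Assumption~\ref{as:smooth}, $\nabla F_i$ is Lipschitz with constant
$\ell_i\doteq(1+\alpha\mu_i)^2\mu_i+\alpha\beta_i\zeta_i$, and
\begin{align*}
\|v_i^t-\nabla F_i(\theta^t)\|\le\alpha\zeta_i\beta_i^2\delta_{i,t}.
\end{align*}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $G\doteq\sum_iw_i\nabla F_i$, so that $\nabla F=G+\lambda\nabla R$. Let
$\ell\le\sum_iw_i\ell_i$ be the least Lipschitz constant of $G$.

\begin{assumption}[Parameters]
\label{as:param}
We have $2\rho>3\ell+\lambda\mu_r$, and $\sum_t\delta_{i,t}^2<\infty$ for each
$i\in\I$.
\end{assumption}

This is weaker than~\cite[Assumption~5]{augfl}. That assumption requires
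$\delta_{i,t}$ to be non-increasing and summable in $t$ and, after rearranging,
\begin{align}
\rho_i&>8w_i\nu_i,\label{eq:p1}\\
\rho_i&>\frac{\lambda\mu_r}{|\I|}+\frac{4w_i^2\nu_i^2}{\rho_i}
+\frac{16w_i^3\nu_i^3}{\rho_i^2},\label{eq:p2}\\
\rho_i&>3\nu_i,\label{eq:p3}
\end{align}
where $\nu_i$ stands for a Lipschitz constant of $\nabla F_i$. Adding
\eqref{eq:p1} to \eqref{eq:p2} and summing over $i$ gives
$2\rho>8\ell+\lambda\mu_r$. The value printed in~\cite{augfl} is
\begin{align}
\nu_i=(1+\alpha\mu_i)(1+\mu_i)\mu_i+\alpha\beta_i\zeta_i.\label{eq:nu}
\end{align}
For $\alpha\le1$ it is at least $\ell_i$, and so is indeed a Lipschitz
constant. Proposition~\ref{prop:alpha} settles the use of \eqref{eq:nu} for
$\alpha>1$.

\begin{theorem}[Convergence]
\label{thm:main}
Under Assumptions~\ref{as:lower}--\ref{as:param}, the iterates of \name{}
satisfy $S\doteq\sum_{t\ge1}\|\nabla F(\theta^t)\|^2<\infty$. Moreover:
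\begin{enumerate}[(i)]
\item Every limit point $\theta^*$ of $\{\theta^t\}$ has $\nabla F(\theta^*)=0$.
A limit point exists if $F$ is coercive, that is, has bounded sublevel sets.
\item For every positive integer $T\ge S/\epsilon^2$, one of
$\theta^1,\dots,\theta^T$ is an $\epsilon$-FOSP. Thus
$\mathcal{O}(1/\epsilon^2)$ rounds suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
First, we eliminate the client variables. By \eqref{eq:local} and
\eqref{eq:dual}, for $t\ge0$ we have $y_i^t=-w_iv_i^t$ and
$\rho_i\theta_i^t=\rho_i\theta^t+y_i^t-y_i^{t-1}$. With
$v^t\doteq\sum_iw_iv_i^t$ and $d^t\doteq\theta^{t+1}-\theta^t$, the update
\eqref{eq:server} therefore reads
\begin{align}
\rho d^t=-2v^t+v^{t-1}-\lambda\nabla R(\theta^t),\qquad t\ge1.\label{eq:ogd}
\end{align}
Put $e^t\doteq v^t-G(\theta^t)$ and $\eta_t\doteq\|2e^t-e^{t-1}\|$.
Lemma~\ref{lem:calc} and Assumption~\ref{as:param} give
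$E\doteq\sum_{t\ge1}\eta_t^2<\infty$. By \eqref{eq:ogd},
\begin{align}
\|\nabla F(\theta^t)+\rho d^t\|
&=\|G(\theta^{t-1})-G(\theta^t)-2e^t+e^{t-1}\|\nonumber\\
&\le\ell\|d^{t-1}\|+\eta_t.\label{eq:key}
\end{align}

Next, we bound the change in $F$. Let $c\doteq\rho-(3\ell+\lambda\mu_r)/2>0$.
Integrating the $(\ell+\lambda\mu_r)$-Lipschitz map $\nabla F$ along the step,
then using \eqref{eq:key}, and then $2ab\le a^2+b^2$, we get
\begin{align*}
&F(\theta^{t+1})-F(\theta^t)\\
&\quad\le\langle\nabla F(\theta^t),d^t\rangle
+\frac{\ell+\lambda\mu_r}{2}\|d^t\|^2\\
&\quad\le(\ell\|d^{t-1}\|+\eta_t)\|d^t\|-(\ell+c)\|d^t\|^2\\
&\quad\le\frac\ell2\big(\|d^{t-1}\|^2-\|d^t\|^2\big)
+\frac{\eta_t^2}{2c}-\frac c2\|d^t\|^2.
\end{align*}
Summing over $t=1,\dots,T$ yields
\begin{align}
F(\theta^{T+1})+\frac c2\sum_{t=1}^T\|d^t\|^2
\le F(\theta^1)+\frac\ell2\|d^0\|^2+\frac{E}{2c}.\label{eq:sum}
\end{align}
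Since $F\ge F_*$, the sum $D\doteq\sum_{t\ge0}\|d^t\|^2$ is finite. By
\eqref{eq:key} again,
$\|\nabla F(\theta^t)\|\le\rho\|d^t\|+\ell\|d^{t-1}\|+\eta_t$, so
\begin{align*}
S\le3(\rho^2+\ell^2)D+3E<\infty.
\end{align*}

In particular $\nabla F(\theta^t)\to0$, so limit points are stationary by
continuity. By \eqref{eq:sum} the iterates stay in a sublevel set of $F$, so
they have a limit point if $F$ is coercive. This proves (i). Part (ii) follows
from $\min_{1\le t\le T}\|\nabla F(\theta^t)\|^2\le S/T$.
\end{proof}

Recursion \eqref{eq:ogd} also explains why no similarity between clients is
needed: the server model depends on the clients only through the sums $v^t$ and
$\rho$. For the regularizer that~\cite{augfl} uses to analyze knowledge
transfer, coercivity is automatic.

\begin{corollary}
Let $\lambda>0$ and $R(\theta)=\|\theta-\theta_p\|^2$. Under
Assumptions~\ref{as:smooth} and~\ref{as:param}, all conclusions of
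Theorem~\ref{thm:main} hold, including the existence of a limit point.
\end{corollary}
\begin{proof}
By the chain rule, $\|\nabla F_i\|\le(1+\alpha\mu_i)\beta_i$, so $|F_i|$ grows
at most linearly. Hence $F$ is coercive and bounded below.
\end{proof}

\subsection{Necessity of the Corrections}

The proof in~\cite{augfl} infers that the iterates are bounded from an upper
bound on the augmented Lagrangian. Logistic regression on separable data shows
that the inference and its conclusion both fail.

\begin{proposition}[No limit point]
For all $\alpha\in(0,1]$ and $\lambda\ge0$, there is an instance
satisfying~\cite[Assumptions~1--5]{augfl} on which $\{\theta^t\}$ has no limit
point, whatever the initialization.
\end{proposition}
\begin{proof}
Take one client, $n=w_1=1$, and the loss $\log(1+e^{-\mathbf{x}\mathbf{y}\theta})$
with samples $(\mathbf{x},\mathbf{y})=\pm(1,1)$. Every sample has the loss
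$h(\theta)\doteq\log(1+e^{-\theta})$, so $f_1=f_1^q=h$ and all variances vanish.
Let $R=h$ as well. Then $F>0$, and $h'$, $h''$, $h'''$ are bounded. All
assumptions thus hold for $\delta_{1,t}=2^{-t}$ and large $\rho_1$. Since $h'<0$
and $h''\le1/4$,
\begin{align*}
F'(\theta)=(1-\alpha h''(\theta))\,h'(\phi_1(\theta))+\lambda h'(\theta)<0
\end{align*}
for all $\theta$. So $F$ has no stationary point, and Theorem~\ref{thm:main}(i)
rules out a limit point.
\end{proof}

The second correction concerns only large learning rates. It does not affect
the value $\alpha=0.03$ used in the experiments of~\cite{augfl}.

\begin{proposition}[Range of the printed constant]
\label{prop:alpha}
Let $\nu_i$ be given by \eqref{eq:nu}. If $\alpha\le35/12$,
then~\cite[Assumptions~1--5]{augfl} imply
Assumptions~\ref{as:lower}--\ref{as:param}, so Theorem~\ref{thm:main} applies.
For every $\alpha>35/12$, there is an instance
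satisfying~\cite[Assumptions~1--5]{augfl} and an initialization for which
$\theta^t$ alternates between two non-stationary points.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

That proof also shows that Assumption~\ref{as:param} is sharp: the bound
$3\ell+\lambda\mu_r$ cannot be multiplied by any constant smaller than one.

\section{Conclusion}
\label{sec:conclusion}

Seen from the server, \name{} is an optimistic gradient method with stepsize
$1/\rho$ and square-summable errors. Its stationarity and complexity guarantees
follow from one descent inequality whenever $2\rho>3\ell+\lambda\mu_r$. The
existence of a limit point requires a further hypothesis such as coercivity.

\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas,
``Communication-efficient learning of deep networks from decentralized data,''
in \emph{Proc. AISTATS}, 2017, pp. 1273--1282.

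\bibitem{augfl}
S.~Yue, Z.~Qin, Y.~Deng, J.~Ren, Y.~Zhang, and J.~Zhang, ``AugFL: Augmenting
federated learning with pretrained models,'' arXiv:2503.02154, 2025.

\bibitem{mobihoc}
S.~Yue, J.~Ren, J.~Xin, S.~Lin, and J.~Zhang, ``Inexact-ADMM based federated
meta-learning for fast and continual edge learning,'' in \emph{Proc. ACM
MobiHoc}, 2021, pp. 91--100; arXiv:2012.08677.

\bibitem{finn}
C.~Finn, P.~Abbeel, and S.~Levine, ``Model-agnostic meta-learning for fast
adaptation of deep networks,'' in \emph{Proc. ICML}, 2017, pp. 1126--1135.

\bibitem{fallah1}
A.~Fallah, A.~Mokhtari, and A.~Ozdaglar, ``On the convergence theory of
gradient-based model-agnostic meta-learning algorithms,'' in \emph{Proc.
AISTATS}, 2020, pp. 1082--1092.

\bibitem{fallah2}
A.~Fallah, A.~Mokhtari, and A.~Ozdaglar, ``Personalized federated learning with
theoretical guarantees: A model-agnostic meta-learning approach,'' in
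\emph{Proc. NeurIPS}, 2020, pp. 3557--3568.

\bibitem{hong}
M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, ``Convergence analysis of alternating
direction method of multipliers for a family of nonconvex problems,''
\emph{SIAM J. Optim.}, vol.~26, no.~1, pp. 337--364, 2016.

\bibitem{zhou}
S.~Zhou and G.~Y. Li, ``Federated learning via inexact ADMM,''
arXiv:2204.10607, 2022.

\bibitem{li}
H.~Li, Q.~Wang, X.~Yan, C.~Yan, and D.~Han, ``A multi-step inertial ADMM
algorithm for federated learning,'' arXiv:2610.24536, 2026.

\bibitem{popov}
L.~D. Popov, ``A modification of the Arrow--Hurwicz method for search of saddle
points,'' \emph{Math. Notes}, vol.~28, pp. 845--848, 1980.

\bibitem{malitsky}
Y.~Malitsky and M.~K. Tam, ``A forward-backward splitting method for monotone
inclusions without cocoercivity,'' \emph{SIAM J. Optim.}, vol.~30, no.~2,
pp. 1451--1472, 2020.

\bibitem{csetnek}
E.~R. Csetnek, Y.~Malitsky, and M.~K. Tam, ``Shadow Douglas--Rachford splitting
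for monotone inclusions,'' \emph{Appl. Math. Optim.}, vol.~80, pp. 665--678,
2019.

\bibitem{wang1}
X.~Wang and Z.~Wang, ``Malitsky-Tam forward-reflected-backward splitting method
for nonconvex minimization problems,'' \emph{Comput. Optim. Appl.}, vol.~82,
2022.

\bibitem{wang2}
X.~Wang and Z.~Wang, ``A Bregman inertial forward-reflected-backward method for
nonconvex minimization,'' arXiv:2207.01170, 2022.

\bibitem{ochs}
P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock, ``iPiano: Inertial proximal algorithm
for nonconvex optimization,'' \emph{SIAM J. Imaging Sci.}, vol.~7, no.~2,
pp. 1388--1419, 2014.

\bibitem{bertsekas}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods
with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp. 627--642, 2000.

\end{thebibliography}

\appendix

\section*{Proof of Lemma~\ref{lem:calc}}

By the chain rule, $\nabla F_i=Ab$, where $A\doteq I-\alpha\nabla^2f_i$ is the
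Jacobian of $\phi_i$ and $b\doteq\nabla f_i^q\circ\phi_i$. The map $A$ is bounded
by $1+\alpha\mu_i$ and is $\alpha\zeta_i$-Lipschitz. The map $b$ is bounded by
$\beta_i$ and is $(1+\alpha\mu_i)\mu_i$-Lipschitz. Their product is therefore
Lipschitz with constant $(1+\alpha\mu_i)^2\mu_i+\alpha\zeta_i\beta_i=\ell_i$.

Writing $\theta,r,\delta$ for $\theta^t,r_i^t,\delta_{i,t}$, the fundamental
theorem of calculus gives
\begin{align*}
v_i^t-\nabla F_i(\theta)=\frac\alpha2\int_{-1}^1
\big(\nabla^2f_i(\theta)-\nabla^2f_i(\theta+s\delta r)\big)r\,ds.
\end{align*}
The integrand has norm at most $\zeta_i\delta\beta_i^2$, which proves the second
claim.\hfill$\square$

\section*{Proof of Proposition~\ref{prop:alpha}}

Let $x_i\doteq\rho_i/(w_i\nu_i)$ and $p(x)\doteq x+4/x+16/x^2$. Conditions
\eqref{eq:p1} and \eqref{eq:p2} are equivalent to
\begin{align}
x_i>8,\qquad2\rho_i-\lambda\mu_r/|\I|>w_i\nu_i\,p(x_i).\label{eq:equiv}
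\end{align}
The function $p$ increases on $[8,\infty)$, and $p(8)=35/4$. Also,
$\ell_i\le\max\{1,\alpha\}\nu_i$. For $\alpha\le35/12$, summing \eqref{eq:equiv}
thus gives $2\rho-\lambda\mu_r>\frac{35}4\sum_iw_i\nu_i\ge3\ell$. Since summable
sequences are square-summable, the first claim follows.

For the second claim, we first build a cycle for arbitrary $\alpha,\mu>0$ and
$\lambda\ge0$. Define $h$ by $h(0)=h'(0)=0$ and
\begin{align*}
h''(\theta)=\min\{1,\max\{0,2-|\theta|\}\}.
\end{align*}
Then $h\ge0$, $|h'|\le3/2$, and $h(\theta)=\theta^2/2$ on $[-1,1]$. Take one
client, $n=w_1=1$, $R(\theta)=\theta^2/2$ and $\delta_{1,t}=2^{-t}$. Use the
loss $\mathbf{y}\mu h(\theta)$ with labels $\mathbf{y}=\pm1$, and give the
support set the label $-1$ and the query set the label $+1$. Thus $f_1=-\mu h$,
$f_1^q=\mu h$ and $F\ge0$. The variances are bounded,
and~\cite[Assumptions~1--4]{augfl} hold with $\mu_1=\zeta_1=\mu$,
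$\beta_1=3\mu/2$ and $\mu_r=1$.

Put $k\doteq\mu(1+\alpha\mu)^2$. There is an $a>0$ such that, whenever
$|\theta^t|\le a$, round $t$ evaluates $h'$ only on $[-1,1]$. In that case
$v^t=k\theta^t$ and $F'(\theta^t)=(k+\lambda)\theta^t$. Start from $\theta^0=a$
and $y_1^{-1}=ka$, so that \eqref{eq:ogd} also holds at $t=0$ with
$v^{-1}\doteq-ka$. If
\begin{align}
2\rho=3k+\lambda,\label{eq:cycle}
\end{align}
then induction gives $\rho d^t=-(3k+\lambda)\theta^t=-2\rho\theta^t$. Hence
$\theta^t=(-1)^ta$ and $|F'(\theta^t)|=(k+\lambda)a>0$ for all $t$.

Now let $\alpha>35/12$. The ratio $k/\nu_1$ is continuous in $\mu$, and tends to
$1$ as $\mu\to0$ and to $\alpha$ as $\mu\to\infty$. We can therefore choose
$\mu$ with $35/4<3k/\nu_1<16$, and then $x>8$ with $p(x)<3k/\nu_1$. Set
$\rho=x\nu_1$ and $\lambda=2\rho-3k>0$. Then \eqref{eq:p3}, \eqref{eq:equiv} and
\eqref{eq:cycle} all hold, which proves the second claim.

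Finally, for any $\alpha>0$ and $\lambda\ge0$, the cycle \eqref{eq:cycle} has
$2\rho/(3\ell+\lambda\mu_r)\ge k/\ell_1$, and $k/\ell_1\to1$ as $\mu\to0$. This
gives the sharpness of Assumption~\ref{as:param}.\hfill$\square$

\end{document}
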